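# The Price of Distributed Mean Estimation in Any Noise of Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

## I. DISTRIBUTED ESTIMATION IN GENERAL NOISE

Each of $n$ encoders observes a location parameter in additive noise and sends a message to an estimator, without seeing the other messages. For Gaussian noise, [1] gives two lower bounds on the factor by which this increases the mean squared error (MSE) at one bit per sample. The factor is at least $4/3$ under a Gaussian prior, even with coding over blocks, and at least $\pi/2$ for threshold detectors. The value $\pi/2$ is attained when the encoders may adapt to earlier messages [2].

We ask how much of this loss remains under the most favorable noise distribution. With adaptation none remains, since in Laplace noise one bit per sample is fully efficient. We show that without adaptation, when the prior is wide, there is a loss that no choice of noise removes.

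Throughout, the noise density $f$ is absolutely continuous on $\mathbb R$ and has finite Fisher information $\mathcal I(f)=\int f'^2/f$. We assume no symmetry, unimodality or moments. Let $\theta_1,\dots,\theta_k$ be independent and uniform on $[-T,T]$. The $i$th encoder observes
$$X_{ij}=\theta_j+Z_{ij},\qquad j=1,\dots,k,$$
where the $Z_{ij}\sim f$ are independent of each other and of the parameters. It sends a message $M_i$ with at most $2^{kR}$ values. The encoders are arbitrary measurable maps, and they may share randomness with each other and with the estimator.

Let $D_{\rm blk}(n,T,R)$ be the infimum of the MSE per parameter over all schemes and all block lengths $k$. Let $D_{\rm bit}(n,T)$ be the infimum for $k=R=1$. The *relative efficiencies* under a wide prior are
$$\mathrm{ARE}_{\rm blk}(f,R)=\liminf_{T\to\infty}\liminf_{n\to\infty}n\,\mathcal I(f)D_{\rm blk}(n,T,R)$$
and $\mathrm{ARE}_{\rm bit}(f)$, defined in the same way from $D_{\rm bit}$. As in [1], larger values are worse, and $1$ means no loss.

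We prove that there is an absolute constant $c>0$ such that, for every $R>0$,
$$1+\frac{c}{4^R-1}\;\le\;\inf_f \mathrm{ARE}_{\rm blk}(f,R)\;\le\;1+\frac1{4^R-1}.\tag{1}$$
The right side is the Gaussian CEO value, equal to $4/3$ at $R=1$. Hence no noise reduces the Gaussian excess error by more than an absolute factor, at any rate or block length. For single-bit messages we prove
$$\frac{\pi}{2}<\frac{11}{7}\;\le\;\inf_f\mathrm{ARE}_{\rm bit}(f)\;\le\;\frac{\pi^2}{4}.\tag{2}$$
The bound $\pi/2$ therefore holds, strictly, for every such noise and all detection regions. We do not determine either infimum exactly.

The closest earlier bounds depend on the noise density.

- Kipnis and Duchi [2] treat a class of symmetric log-concave densities and detection regions with boundedly many intervals. They show that the adaptive variance is reached at only finitely many parameter values.
- Kumar and Vatedka [3] allow arbitrary regions in symmetric, strictly log-concave noise. Their bound exceeds the adaptive risk for generalized Gaussian shape parameters between $1$ and about $1.85$, which excludes the Gaussian.
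- Barnes and Özgür [4] bound Fisher information by mutual information when the score is sub-Gaussian. Their bound also covers interactive schemes, so it cannot show a loss in Laplace noise at one bit.

For the CEO problem [5], the bounds in [6] allow a general source in Gaussian noise, and those in [7] allow general observation channels with model-dependent constants. For nonparametric moment classes, interaction does not improve the order of the one-bit sample complexity [8], [9]. Our results concern the leading constant.

We first reduce the problem to a single encoder. We then treat coding over blocks, and finally single-bit messages.

### A. Reduction to a Single Encoder

The relative efficiencies are invariant under scaling, so in the lower bounds we take $\mathcal I(f)=1$. The score is $s=-f'/f$ on $\{f>0\}$ and $0$ elsewhere. Thus $\mathbb E s(Z)=0$, $\mathbb E s(Z)^2=1$ and $\int|f'|\le1$.

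A *channel* $q=(q_m)$ is a finite family of nonnegative measurable functions on $\mathbb R$ that sum to one. Let $\theta$ be uniform on $[-T,T]$, let $X=\theta+Z$, and let $M$ equal $m$ with probability $q_m(X)$. The function $p_m(\theta)=\int q_m(\theta+z)f(z)\,dz$ is continuously differentiable, with
$$p_m'(\theta)=\int q_m(\theta+z)s(z)f(z)\,dz .$$
Write $\langle\cdot\rangle$ for the average over $[-T,T]$, and let $Z'$ be an independent copy of $Z$. Define
$$K(q)=\Big\langle\sum_m \frac{p_m'^2}{p_m}\Big\rangle,\qquad L(q)=I(Z;M\mid\theta),\qquad \Delta(q)=1-\mathbb E\sum_m\sqrt{q_m(\theta+Z)\,q_m(\theta+Z')}.$$
Mutual information is in nats, and $0/0=0$. As in [10], $p_m'/p_m$ is the conditional mean of the score, so
$$1-K(q)=\mathrm{mmse}\big(s(Z)\mid M,\theta\big).\tag{3}$$
In bounds on these quantities, $o(1)$ denotes a term that vanishes as $T\to\infty$ for fixed $f$, uniformly over all channels and alphabet sizes.

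**Lemma 1:** Let $\Psi$ be concave and nondecreasing. If $K(q)\le\Psi(L(q))+o(1)$ for all channels, then $\mathrm{ARE}_{\rm blk}(f,R)\ge1/\Psi(R\ln2)$. If $K(q)\le\kappa+o(1)$ for all binary channels, then $\mathrm{ARE}_{\rm bit}(f)\ge1/\kappa$.

*Proof:* We use the conditioning argument of [5]. Fix $j$, and condition on the shared randomness $\zeta$ and on $(\theta_l)_{l\ne j}$. Given $\theta_j$, the messages are then independent outputs of channels $q_{ij}$.

Choose a smooth density $w\le(1+\epsilon)/(2T)$, supported in $[-T,T]$, with $\mathcal I(w)<\infty$. By the van Trees inequality [11], the MSE under the prior $w$ is at least the reciprocal of $\mathcal I(w)$ plus the $w$-average Fisher information of the messages. The conditional MSE for $\theta_j$ under the uniform prior is therefore at least
$$\frac{(1+\epsilon)^{-1}}{\mathcal I(w)+(1+\epsilon)\sum_iK(q_{ij})}.$$
Since the noise variables are independent,
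$$\sum_j\mathbb E L(q_{ij})=\sum_jI(Z_{ij};M_i\mid\theta^k,\zeta)\le I(Z_{i1},\dots,Z_{ik};M_i\mid\theta^k,\zeta)\le kR\ln2 .$$
Average over the conditioning and over $j$. By Jensen's inequality, the MSE per parameter is at least
$$\frac{(1+\epsilon)^{-1}}{\mathcal I(w)+(1+\epsilon)\,n\,(\Psi(R\ln2)+o(1))},$$
which does not depend on $k$. Let $n\to\infty$, then $T\to\infty$, then $\epsilon\to0$. The binary case is the same with $k=1$. $\square$

**Lemma 2:** Let $q^\circ$ be the $2T$-periodic channel that agrees with $q$ on $[-T,T)$. Then $K(q^\circ)=K(q)+o(1)$ and $\Delta(q^\circ)=\Delta(q)+o(1)$.

*Proof:* Let $\eta=\mathbb P(X\notin[-T,T))$, which tends to zero. The sum in the definition of $\Delta$ lies in $[0,1]$, so $\Delta$ changes by at most $2\eta$.

Couple the two outputs so that they agree when $X\in[-T,T)$. If $s$ is clipped to $[-A,A]$, the two minimum mean squared errors in (3) differ by at most $4A^2\eta$. Clipping changes the square root of each by at most the $L^2(f)$ clipping error, which tends to zero as $A\to\infty$. $\square$

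Let $\hat f(\omega)=\mathbb E e^{i\omega Z}$. The first inequality below is known [12].

**Lemma 3:** For every real $\omega$,
$$(1+\omega^2)|\hat f(\omega)|^2\le1\qquad\text{and}\qquad\Big(\frac7{16}+2\omega^2\Big)|\hat f(\omega)|^2\le1 .$$

*Proof:* Put $\rho=|\hat f(\omega)|$. Cauchy–Schwarz applied to $i\omega\hat f(\omega)=\mathbb E[s(Z)(e^{i\omega Z}-\hat f(\omega))]$ gives $\omega^2\rho^2\le1-\rho^2$.

For the second inequality let $\omega\neq0$, and let $g^2$, with $g\ge0$, be the density of $\omega Z \bmod 2\pi$ relative to $dx/2\pi$. Wrapping does not increase Fisher information, by Cauchy–Schwarz. The moduli $c_l=c_{-l}$ of the Fourier coefficients of $g$ therefore satisfy
$$c_0^2+2\sum_{l\ge1}c_l^2=1,\qquad 8\sum_{l\ge1}l^2c_l^2\le\omega^{-2},\qquad \rho\le2\sum_{l\ge1}c_lc_{l-1}.$$
Cauchy–Schwarz gives $\rho^2\le(1-c_0^2)(1+c_0^2)$, and hence $c_0^2\le1-\rho^2/2$. With weights $l$ and $1/l$ it gives
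$$\rho^2\le4\Big(\sum_{l\ge1}l^2c_l^2\Big)\Big(c_0^2+\frac14\sum_{l\ge1}c_l^2\Big)\le\frac{1+7c_0^2}{16\omega^2}\le\frac{1-7\rho^2/16}{2\omega^2}.\qquad\square$$

### B. Lower Bound for Coding over Blocks

**Theorem 4:** There is an absolute constant $c>0$ such that, for every density $f$ of finite Fisher information and every $R>0$,
$$\mathrm{ARE}_{\rm blk}(f,R)\ge1+\frac{c}{4^R-1}.$$

*Proof:* Lemma 1, together with Lemmas 5 and 6 below, gives
$$\mathrm{ARE}_{\rm blk}(f,R)\ge\max\Big\{\frac1{350R\ln2},\;1+c_14^{-R}\Big\}.$$
Let $R_0=1/(700\ln2)$. For $R\le R_0$, the first term exceeds $1$ by at least $1/(700R\ln2)\ge1/(350(4^R-1))$. For $R\ge R_0$, we have $4^{-R}\ge(1-4^{-R_0})/(4^R-1)$. Take $c=\min\{1/350,\;c_1(1-4^{-R_0})\}$. $\square$

It remains to establish the two single-encoder bounds. Their constants are not optimized.

**Lemma 5:** Every channel satisfies $K(q)\le350L(q)+o(1)$.

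**Lemma 6:** Every channel satisfies $K(q)\le1-c_1e^{-2L(q)}+o(1)$, where $c_1=10^{-12}/(2e)$.

*Proof of Lemma 5:* If $r\ge0$ and $\mathbb Er^2=1$, then
$$\mathbb E[r^2\ln r^2]\ge2(1-\mathbb Er)\ge\operatorname{Var}r .$$
Put $r_m=\sqrt{q_m}$. Apply this inequality to $r_m(\theta+Z)/\sqrt{p_m(\theta)}$ for fixed $\theta$, multiply by $p_m(\theta)$, sum and average. This gives $\Delta(q)\le L(q)$. By Lemma 2, it suffices to prove $K\le350\Delta$ for periodic channels.

Let $\Omega=\sup_{|t|\le2}\sum_m\langle(r_m(\theta+t)-r_m(\theta))^2\rangle$. For $|t|\le2$, Lemma 3 gives
$$|e^{i\omega t}-1|^2\le\frac{8\omega^2}{1+\omega^2}\le8\big(1-|\hat f(\omega)|^2\big).$$
By Parseval's identity, $\Delta=\sum_{m,\omega}|\hat r_m(\omega)|^2(1-|\hat f(\omega)|^2)$. Hence $\Omega\le8\Delta$.

We now split $f$ by a quadratic partition of unity, as in the IMS localization formula. For $l\in\mathbb Z$, let $\chi_l(z)=\cos(\pi(z-l)/2)$ on $[l-1,l+1]$ and $0$ elsewhere. The functions $f_l=f\chi_l^2$ satisfy
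$$\sum_lf_l=f,\qquad\sum_l\int\frac{f_l'^2}{f_l}=\sum_l\int(2\chi_l'-s\chi_l)^2f=1+\pi^2 .$$
Discard those $f_l$ that vanish identically. Let $p_{ml}(\theta)=\int q_m(\theta+z)f_l(z)\,dz$. Write $r=r_m(\theta+z)$, and let $\bar r$ be its mean over $z$ under $f_l/\int f_l$. Since $\int f_l'=0$,
$$p_{ml}'^2=\Big(\int(r^2-\bar r^2)f_l'\Big)^2\le\int(r+\bar r)^2f_l\int(r-\bar r)^2\frac{f_l'^2}{f_l}\le4p_{ml}\int(r-\bar r)^2\frac{f_l'^2}{f_l}.$$
For $z\in[l-1,l+1]$, Jensen's inequality gives $\sum_m\langle(r-\bar r)^2\rangle\le\Omega$. Also $p_m'^2/p_m\le\sum_lp_{ml}'^2/p_{ml}$. Therefore
$$K\le4(1+\pi^2)\Omega\le32(1+\pi^2)\Delta\le350\Delta.\qquad\square$$

For Lemma 6 we show that one function cannot approximate many translates of the score. For a compact interval $Q\subset\{f>0\}$, put
$$V_Q=\min_{a\in\mathbb R}\int_Q(s(z)-a)^2dz .$$
The next lemma handles one interval. The one after it shows that such intervals account for a fixed fraction of the Fisher information, however many scales $f$ has.

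**Lemma 7:** Let $Q$ have length $\ell$ and $V_Q>0$. For a bounded measurable $H$, put $E_Q(x)=\int_Q(s(z)-H(x-z))^2dz$. Then for every $\epsilon>0$ and every compact interval $W$,
$$\big|\{x\in W:E_Q(x)\le\epsilon^2V_Q\}\big|\le16\epsilon\,(|W|+2\ell).$$

**Lemma 8:** There are countably many compact intervals $Q_P\subset\{f>0\}$ of length at most $100$, and weights $F_P>0$, such that
$$\sum_PF_P\mathbf 1_{Q_P}\le48f\quad\text{a.e.},\qquad \Sigma:=\sum_PF_PV_{Q_P}\in[1/100,\,48].$$

*Proof of Lemma 7:* We may assume $\delta:=8\epsilon<1$. The function $E_Q$ is continuous, so $B=\{E_Q\le\epsilon^2V_Q\}$ is closed. For $t\ge0$ define
$$d(t)=\Big(\int_{Q\cap(Q-t)}(s(z+t)-s(z))^2dz\Big)^{1/2}.$$
This function has three properties.

- It is subadditive, because $Q$ is an interval.
- It satisfies $\int_0^\ell d(t)^2dt=\ell V_Q$. Hence $d(t_*)\ge\sqrt{V_Q}$ for some $t_*\in(0,\ell]$.
- If $x$ and $x+t$ lie in $B$, then $d(t)\le2\epsilon\sqrt{V_Q}$. To see this, compare both $s(z)$ and $s(z+t)$ with $H(x-z)$.

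Suppose that some $x\in B$ satisfies $|B\cap[x,x+\tau]|\ge\delta\tau$ for all $\tau\in(0,\ell]$. We obtain a contradiction by a continuous form of Schnirelmann's density argument [13]. Let $A=(B-x)\cap[0,\ell]$, and let $A_m$ be its $m$-fold sumset. These sets are compact and contain $0$.

Each component $(a,b)$ of $(0,\tau)\setminus A_m$ has $a\in A_m$. The set $a+A\subset A_{m+1}$ covers at least a fraction $\delta$ of that component. By induction,
$$|[0,\tau]\setminus A_m|\le(1-\delta)^m\tau,\qquad\tau\le\ell .$$
For $m=\lceil1/\delta\rceil<2/\delta$, the set $A_m$ thus fills more than half of $[0,t_*]$. It must meet $t_*-A_m$, so $t_*\in A_{2m}$. Subadditivity now gives $d(t_*)\le4m\epsilon\sqrt{V_Q}<\sqrt{V_Q}$, a contradiction.

Every $x\in B\cap W$ is therefore the left endpoint of an interval of length at most $\ell$ in which $B$ has density less than $\delta$. Extend this interval slightly to the left, to get an open interval containing $x$ that keeps the density bound and lies within distance $\ell$ of $W$. A minimal finite subcover of $B\cap W$ covers no point more than twice. Hence $|B\cap W|\le2\delta(|W|+2\ell)$. $\square$

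*Proof of Lemma 8:* In each component of $\{f>0\}$, start at any point and cut cells in both directions. End a cell when its length reaches $50$, or when $f$ first reaches four times or one quarter of its value at the start of the cell. Since $f$ is continuous and vanishes at finite endpoints of the component, the cells are compact, cover the component, and have two neighbors each.

For a cell $P$, let $\ell_P$ be its length and $\mu_P$ the unweighted mean of $s$ on it. Then $|\mu_P|\ell_P\le\ln4$, with equality if $\ell_P<50$. Let $F_P$ be the larger of the two endpoint values of $f$, with ties broken arbitrarily. Let $P^+$ be the neighbor at that endpoint, and put $Q_P=P\cup P^+$.

We have $f\le4F_P$ on $P$ and $f\ge F_P/16$ on $Q_P$. Almost every point lies in at most three of the $Q_P$. This proves the first assertion, and also $\Sigma\le48$.

Put $a_P=F_P\ell_P\mu_P^2$ and $A=\sum_P a_P$, so that $A\le16$. Since $\int_Ps^2=V_P+\ell_P\mu_P^2$ and $V_P\le V_{Q_P}$,
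$$1=\int s^2f\le4\Sigma+4A.\tag{4}$$
We bound $A$ by separating three kinds of cells.

(i) Suppose $\ell_P\ge25$. Then $\mu_P^2\le2/625$ and $F_P\ell_P\le16\int_Pf$. These cells contribute at most $32/625$.

(ii) Suppose $\ell_P<25$, $\ell_{P^+}\le2\ell_P$, and $\mu_P,\mu_{P^+}$ have the same sign. Then $F_{P^+}=4F_P$, so $a_{P^+}\ge2a_P$. The cell $P$ is the neighbor of $P^+$ at the endpoint where $f$ is smaller, so $P\mapsto P^+$ is injective on these cells. They contribute at most $A/2$.

(iii) For every other cell,
$$V_{Q_P}\ge\frac{\ell_P\ell_{P^+}}{\ell_P+\ell_{P^+}}(\mu_P-\mu_{P^+})^2\ge\frac{\ell_P\mu_P^2}{6}.$$
Indeed, if $\ell_{P^+}>2\ell_P$, then the fraction is at least $2\ell_P/3$ and $|\mu_{P^+}|\le|\mu_P|/2$. Otherwise the signs are opposite, and $|\mu_P-\mu_{P^+}|=|\mu_P|(1+\ell_P/\ell_{P^+})$. These cells contribute at most $6\Sigma$.

It follows that $A\le64/625+12\Sigma$. Then (4) gives $1\le52\Sigma+0.41$, so $\Sigma\ge1/100$. $\square$

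*Proof of Lemma 6:* For bounded measurable $H$, put
$$\mathcal E_H(x)=\int(s(z)-H(x-z))^2f(z)\,dz .$$
We first show that, for all $y\in\mathbb R$ and $\epsilon>0$,
$$\mathbb P\big(\mathcal E_H(y+Z)\le\epsilon^2\big)\le C\epsilon,\qquad C=10^6.\tag{5}$$
Tile the line by intervals $W$ of length $100$. Then $\sum_W\sup_Wf(\cdot-y)\le1/100+\int|f'|\le1.01$. For each interval $Q$ of Lemma 8 with $V_Q>0$, Lemma 7 therefore gives
$$\mathbb P\big(E_Q(y+Z)\le\epsilon^2V_Q\big)\le5000\epsilon\qquad\text{for all }\epsilon>0.$$
If $\mathcal E_H(x)\le\epsilon^2$, then $\sum_PF_PE_{Q_P}(x)\le48\epsilon^2\le4800\epsilon^2\Sigma$. Give cell $P$ the weight $F_PV_{Q_P}$. The cells with $E_{Q_P}(x)\le(100\epsilon)^2V_{Q_P}$ must then have total weight at least $\Sigma/2$. For $x=y+Z$, their expected total weight is at most $5\cdot10^5\epsilon\,\Sigma$. Markov's inequality proves (5).

Integrating (5) gives $\mathbb E\exp(-\tau\mathcal E_H(y+Z))\le C/\sqrt\tau$ for every $\tau>0$. Now take bounded functions $H_m$ that vanish outside $[-T,T]$. Apply the Donsker–Varadhan inequality $D(\nu\|f)\ge\mathbb E_\nu h-\ln\mathbb E_fe^h$, with $\nu$ the law of $Z$ given $(\theta,M=m)$ and $h(z)=-\tau\mathcal E_{H_m}(\theta+z)$. Averaging over $(\theta,M)$ gives
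$$L(q)\ge-\tau\,\mathbb E\,\mathcal E_{H_M}(X)+\ln(\sqrt\tau/C).$$
The choice $\tau=C^2e^{2L(q)+1}$ yields
$$\mathbb E\,\mathcal E_{H_M}(X)\ge c_1e^{-2L(q)}.\tag{6}$$

The density $g$ of $X$ is at most $1/(2T)$, and
$$\mathbb E\,\mathcal E_{H_M}(X)=\sum_m\iint g(x)q_m(x)\,(s(x-t)-H_m(t))^2f(x-t)\,dt\,dx .$$
Separating $|t|\le T$ from $|t|>T$, we obtain
$$\mathbb E\,\mathcal E_{H_M}(X)\le\mathbb E\big(s(Z)-H_M(\theta)\big)^2+\mathbb E\big[s(Z')^2\,\mathbf 1\{|\theta+Z-Z'|>T\}\big].$$
The last term does not involve $q$ or the $H_m$, and it is $o(1)$ by dominated convergence. On $[-T,T]$, take $H_m$ to be $p_m'/p_m$ clipped at a level that tends to infinity. By (3), the first term tends to $1-K(q)$. Combining this with (6) proves the lemma. $\square$

**Example 1:** Standard Gaussian noise gives the upper bound in (1), by the usual Berger–Tung construction [14, Ch. 12]. Use the test channels $U_i=X_i+N_i$, with independent $N_i\sim\mathcal N(0,v)$. Time sharing over decoding orders achieves any common rate above
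$$\frac{I(X^n;U^n)}{n\ln2}=\frac12\log_2\Big(1+\frac1v\Big)+O\Big(\frac{\log n}{n}\Big).$$
The average of the $U_i$, clipped to $[-T,T]$, has MSE at most $(1+v)/n$. Every $v>1/(4^R-1)$ is admissible for large $n$. Thus Theorem 4 has the correct dependence on $R$ at all rates, and $c$ cannot exceed $1$.

**Example 2:** For $f(z)=e^{-|z|}/2$, single-bit messages with one round of adaptation attain the asymptotic variance $1/(4f(0)^2)=1/\mathcal I(f)$ [2]. By Theorem 4, distributed schemes under a wide prior fall short of this at every finite rate, whatever the block length. The Gaussian comparison in [1] suggests that the loss comes from the bit constraint or the absence of blocks. In Laplace noise, allowing adaptation removes it entirely.

### C. Estimation from Arbitrary Detection Regions

For single-bit messages a different argument gives a much larger constant. It combines two constraints on the mean of the transmitted bit as a function of $\theta$. One is spectral. The other uses the fact that a periodic function must decrease through every level that it increases through.

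**Theorem 9:** Every density $f$ of finite Fisher information satisfies $\mathrm{ARE}_{\rm bit}(f)\ge11/7$.

*Proof:* By Lemmas 1 and 2, it suffices to show $K\le7/11$ for every periodic binary channel $(q_+,q_-)$. Put $u=p_+-p_-$. Then
$$K=\Big\langle\frac{u'^2}{1-u^2}\Big\rangle .$$
The Fourier coefficients of $u$ are those of $q_+-q_-$ multiplied by $\hat f(\omega)$. Since $|q_+-q_-|\le1$, Lemma 3 and Parseval's identity give
$$\Big\langle2u'^2+\frac7{16}u^2\Big\rangle\le1.\tag{7}$$

Let $\psi$ be the function of Lemma 10 below. For $\lambda\in[0,1/2]$ and $v\in[0,1)$, define
$$G_\lambda(v)=\lambda\Big(1-\frac{7v^2}{16}\Big)+\Big(\frac1{1-v^2}-2\lambda\Big)\psi(v)^2 ,$$
and set $G_\lambda(1)=9\lambda/16<7/11$. Add $\lambda$ times the slack in (7) to $K$. Then apply Lemma 10 to increasing bounded truncations of the weight $1/(1-u^2)-2\lambda$. Both $u'$ and $\psi(u)$ vanish where $|u|=1$, so monotone convergence gives
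$$K\le\langle G_\lambda(|u|)\rangle .$$
We show that $G_\lambda\le7/11$ everywhere, either for $\lambda=4/11$ or for $\lambda=0$.

Since $\psi(1)=0$ and $\int_0^1\psi'^2\le1$, we have $\psi(v)^2\le1-v$. Suppose that $G_{4/11}(v)>7/11$ for some $v\in[0,1)$, and write $\psi(v)^2=(1-v)(1-\delta)$ with $\delta\ge0$. Then
$$11\,G_{4/11}(v)=4-\frac{7v^2}4+(1-\delta)\frac{3+8v^2}{1+v}>7 ,$$
which rearranges to
$$\delta<\frac{v(3-v)}{4(3+8v^2)}\,(7v-4).$$
Hence $t:=v-4/7$ is positive. The fraction is at most $1/16$, because $3+8v^2-4v(3-v)=3(2v-1)^2$. Therefore $\delta<7t/16$.

Let $a\in[0,4/7]$ and $x=4/7-a$. Cauchy–Schwarz gives $\int_v^1\psi'^2\ge1-\delta$, so $\int_a^v\psi'^2\le\delta$. Consequently
$$\psi(a)\le\sqrt{(1-v)(1-\delta)}+\sqrt{(x+t)\delta}.$$
Apply Cauchy–Schwarz with the weights $1-v$ and $t$, whose sum is $3/7$:
$$\psi(a)^2\le\frac37\Big(1+\frac{x\delta}t\Big)\le\frac37+\frac{3x}{16}\le\frac37+\frac{7x}{11}\Big(\frac47+a\Big)=\frac7{11}(1-a^2).$$
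For $a\ge4/7$ we have $\psi(a)^2\le1-a\le\frac7{11}(1-a^2)$ directly. Thus $G_0\le7/11$ everywhere. $\square$

The function $\psi$ is supplied by the following lemma.

**Lemma 10:** There is an even, nonnegative, absolutely continuous function $\psi$ on $[-1,1]$, with $\psi(1)=0$ and $\int_0^1\psi'^2\le1$, such that
$$\langle\gamma(u)u'^2\rangle\le\langle\gamma(u)\psi(u)^2\rangle$$
for every periodic binary channel and every continuous $\gamma\ge0$ on $[-1,1]$.

*Proof of Lemma 10:* Let $S$ be the decreasing rearrangement of $s(Z)$ on $(0,1)$, and let $\Gamma(p)=\int_0^pS$. Then $\Gamma\ge0$ and $\Gamma(0)=\Gamma(1)=0$. Among $[0,1]$-valued tests of a given mean, the correlation with $s(Z)$ is largest for a test that selects the largest scores. Hence $p_\pm'\le\Gamma(p_\pm)$, that is,
$$-\beta(u)\le u'\le\alpha(u),\qquad \alpha(v)=2\Gamma\Big(\frac{1+v}2\Big),\quad\beta(v)=\alpha(-v).$$
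Put $\psi=(\alpha+\beta)/2$. Then
$$\int_0^1\psi'^2\le\frac12\int_0^1\Big[S\Big(\frac{1+v}2\Big)^2+S\Big(\frac{1-v}2\Big)^2\Big]dv=\int_0^1S^2=1 .$$
From $(\alpha(u)-u')(u'+\beta(u))\ge0$ and $\alpha\beta\le\psi^2$, we get
$$u'^2\le(\alpha(u)-\beta(u))\,u'+\psi(u)^2 .$$
Multiply by $\gamma(u)$ and average. The first term on the right becomes the derivative of a periodic function, so its average is zero. $\square$

*1) An upper bound:* We now limit how far the constant in Theorem 9 can be raised. The construction matches periodic detection regions to a weak periodic ripple in the noise. Periodic regions were used for order-optimal Gaussian estimation in [15].

**Proposition 11:** For every $\eta>0$ there is a smooth, positive, symmetric density $f$ with Gaussian tails such that $\mathrm{ARE}_{\rm bit}(f)\le\pi^2/4+\eta$.

*Proof:* Fix $\epsilon\in(0,1)$, and let
$$f(z)\propto e^{-z^2/(2\sigma^2)}(1+\epsilon\cos z).$$
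As $\sigma\to\infty$, the density of $Z\bmod2\pi$ converges uniformly to $(1+\epsilon\cos z)/(2\pi)$. The score is $z/\sigma^2+\epsilon\sin z/(1+\epsilon\cos z)$, and its first term tends to zero in $L^2(f)$. Therefore
$$\mathcal I(f)\to\frac1{2\pi}\int_0^{2\pi}\frac{\epsilon^2\sin^2z}{1+\epsilon\cos z}\,dz=1-\sqrt{1-\epsilon^2}.$$
For fixed $\theta$, let $\mathbf u(\theta)=(\mathbb E\operatorname{sgn}\cos(\theta+Z),\ \mathbb E\operatorname{sgn}\sin(\theta+Z))$. Each coordinate of $\mathbf u'$ is twice a difference of two values of the wrapped density. Hence, uniformly in $\theta$,
$$\mathbf u'(\theta)\to\frac{2\epsilon}\pi(-\sin\theta,\cos\theta).$$

Fix a large $\sigma$ and any $T$. Let $\lceil n^{3/4}\rceil$ encoders send $\operatorname{sgn}X_i$. Invert their empirical mean and clip to $[-T,T]$ to obtain an estimate $\theta_0$. Since $f$ is positive and continuous, $\mathbb E(\theta_0-\theta)^4=O(n^{-3/2})$ uniformly on $[-T,T]$.

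Divide the other encoders into two groups of size $N\sim n/2$, which send $\operatorname{sgn}\cos X_i$ and $\operatorname{sgn}\sin X_i$ respectively. Let $\bar{\mathbf M}$ be the pair of group averages, and set
$$\widehat\theta=\theta_0+\frac{\mathbf u'(\theta_0)\cdot(\bar{\mathbf M}-\mathbf u(\theta_0))}{|\mathbf u'(\theta_0)|^2}.$$
Only the estimator uses $\theta_0$, so the scheme is distributed.

Given $\theta$ and $\theta_0$, the bias is $O((\theta_0-\theta)^2)$, because $\mathbf u''$ is bounded. The variance is at most $1/(N|\mathbf u'(\theta_0)|^2)$. Thus, for every $T$,
$$\limsup_{n\to\infty}n\,\mathbb E(\widehat\theta-\theta)^2\le\frac{2}{\min|\mathbf u'|^2}.$$
As $\sigma\to\infty$, the resulting bound on $\mathrm{ARE}_{\rm bit}(f)$ tends to $\pi^2(1-\sqrt{1-\epsilon^2})/(2\epsilon^2)$. This tends to $\pi^2/4$ as $\epsilon\to0$. $\square$

*2) The remaining gaps:* Theorem 4 and Example 1 prove (1). Theorem 9 and Proposition 11 prove (2). We leave open whether either upper bound is exact. For (1), exactness would mean that Gaussian noise is the most favorable noise for the many-agent CEO problem under a wide prior, so that the value $4/3$ of [1] is a lower bound for every density of finite Fisher information.
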